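# The Sharp Threshold for Differentially Private Top-K Ranking from Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifying the best $K$ of $n$ items from noisy pairwise comparisons is a basic problem in preference learning. In the Bradley–Terry model, the score gap needed for exact recovery is known with its sharp constant. Under differential privacy (DP), only bounds up to constant factors were available, and they deteriorate with the number $L$ of comparisons per user. We determine the sharp threshold when privacy protects the answers of each user. If $I$ is the Fisher information of an item at the boundary, privacy increases the required gap by $(\varepsilon_c-\varepsilon)_+^2/(2\varepsilon)$, where $\varepsilon_c=\sqrt{2\log n/I}$. This holds for every $K\le n/2$ when $L\le\sqrt{\log n}$, and for $L=n^{o(1)}$ when $KL^2\le n/(2\log n)$. The threshold is attained by a pure DP mechanism, which runs in polynomial time when $L=1$ or $K$ is fixed. When the identities of the compared items must also be protected, we obtain the same constant outside the window $\varepsilon\asymp\varepsilon_c$ and lose at most a factor of two inside it.

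## 1 Introduction

Surveys, recommender systems and model leaderboards often rank items by asking people to compare two at a time. The answers can be sensitive, and one person usually gives several. We ask exactly how much a privacy guarantee costs when the goal is to publish the best items.

We use the Bradley–Terry model. Item $i\in[n]$ has an unknown score $\theta_i$. Each of $m$ users makes $L$ comparisons, and all comparisons are independent. A comparison draws a uniformly random pair of distinct items $i,j$, and $i$ wins with probability $\psi(\theta_i-\theta_j)$, where $\psi(x)=1/(1+e^{-x})$. For $K\le n/2$, we seek the set $S^*$ of the $K$ highest scores. The difficulty depends on the gap $\theta_{(K)}-\theta_{(K+1)}$ and on
$$
\ell=\log n,\qquad d=\frac{2mL}{n},\qquad I=I(\theta)=\frac dn\sum_{j=1}^n\psi'(\theta_{(K)}-\theta_j).
$$
Here $d$ is the expected number of comparisons per item. We show that under $\varepsilon$-DP the critical gap is
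$$
\Delta^*_\varepsilon(I)=\sqrt{\frac{2\log K}{I}}+\min_{0<\lambda\le\varepsilon}\Big\{\frac{\ell}{\lambda I}+\frac\lambda2\Big\}
=\sqrt{\frac2I}\Big(\sqrt{\log K}+\sqrt{\ell}\Big)+\frac{(\varepsilon_c-\varepsilon)_+^2}{2\varepsilon},\tag{1}
$$
where $\varepsilon_c=\sqrt{2\ell/I}$. The first term on the right is the non-private threshold. Our contributions are as follows.

1. We give a pure DP mechanism that recovers $S^*$ above (1). Below (1), the worst-case success probability of every private mechanism tends to zero. Thus the cost of privacy does not depend on $K$, and it vanishes once $\varepsilon\ge\varepsilon_c$.
2. In the ranges stated in the abstract, protecting all $L$ answers of a user costs asymptotically the same as protecting one. For polynomially large $L$ with $2KL^2\ell\le n$, (1) remains correct up to a constant factor. This removes a factor of $L$ from the privacy term of earlier methods.
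3. For $L=1$ and any $K$, we sample the mechanism by solving three semidefinite programs.

### 1.1 Related Work

**Top-$K$ ranking.** The order of the non-private threshold was established in [8, 9, 15]. Chen, Gao and Zhang [7] found its sharp constant on Erdős–Rényi comparison graphs. The closest work to ours is that of Cai, Chakraborty and Wang [5]. They identify the order $\sqrt{\ell/d}+\ell/(\varepsilon d)$ when a single comparison is protected, and they extend their noise-addition methods to users with several comparisons. Locally private ranking and private inference for rankings are studied in [16, 17]. To our knowledge, no sharp constant was known for private exact recovery.

**Private selection.** Our mechanism draws on the exponential mechanism [13], inverse sensitivity [1] and propose-test-release [11]. Scoring a candidate by its worst test is familiar from private hypothesis selection [4]. From Prastakos, Behdin and Mazumder [14] we use the fact that order statistics inherit the sensitivity of the scores (their Lemma A.2), and the accounting of subsets by their number of mistakes from an optimum. Their mechanism based on that accounting is private under a gap condition on the data. Ours is private on every dataset. Our lower bound combines a coupling with a change of measure, as is done in private testing and bandits [2, 6].

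**Notation.** We write $x_{(k)}$ for the $k$-th largest coordinate of $x$, $\operatorname{osc}(x)=\max_ix_i-\min_ix_i$, and $\triangle$ for symmetric difference. Limits are taken as $n\to\infty$, and $K,L,m,\varepsilon,\theta$ may depend on $n$. "With high probability" means with probability $1-o(1)$. Implicit constants may depend on the fixed parameters $\eta,\kappa,\rho$ introduced below.

## 2 Method

**Background on Differential Privacy.** We consider two notions of neighboring datasets. Under *outcome adjacency*, two datasets contain the same pairs and differ only in the answers of one user. This is appropriate when the platform assigns the pairs. Under *record adjacency*, the pairs and answers of one user may both change. Privacy for record adjacency implies privacy for outcome adjacency.

**Definition 1** ([10]). A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal M(D)\in\mathcal E)\le e^\varepsilon\,\mathbb P(\mathcal M(D')\in\mathcal E)+\delta$ for all adjacent $D,D'$ and all events $\mathcal E$. It is $\varepsilon$-DP if this holds with $\delta=0$.

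### 2.1 Selection Procedure

The exponential mechanism applied to win counts loses accuracy in two places. One user affects up to $2L$ counts, and the normalizing constant consumes half of the privacy budget. We address the first loss with tests in which each user contributes to at most one item. We address the second by leaving the weights unnormalized and giving the remaining probability to a failure symbol $\bot$.

**Assumption 1.** Either $L\le\sqrt\ell$ or $2KL^2\ell\le n$.

Fix $\eta\in(0,1/100]$ and set
$$
\gamma=\eta\ell+\eta^{-1}\log L,\qquad \nu=1-2\eta,\qquad k_0=\lfloor n/(L^2\ell)\rfloor .
$$

#### 2.1.1 Item Statistics

The first $m_1=\lceil\eta m\rceil$ users form a pilot sample. Let $d_1=2m_1L/n$ and $d_2=d-d_1$. Add independent Laplace noise of scale $2L/\varepsilon$ to each item's pilot win count, and divide by $d_1$ to obtain $\hat\mu$. Define
$$\mu_i(\theta)=\frac1{n-1}\sum_{j\ne i}\psi(\theta_i-\theta_j).$$
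Starting from $\tilde\theta=0$, repeat $\tilde\theta\leftarrow\tilde\theta+\hat\mu-\mu(\tilde\theta)$ for $\lceil\log^2d\rceil$ steps. Then set
$$
\lambda=\min\Big\{\frac{\varepsilon}{1+9\eta},\sqrt{\frac{2\ell}{I(\tilde\theta)}}\Big\}.
$$
The *adjusted* version of the mechanism uses offsets $c_j=\psi(\tilde\theta_{(K)}-\tilde\theta_j)$. The *plain* version uses $c_j=1/2$.

From now on we use only the remaining users. A comparison of $i$ with $j$ creates two *slots*, one for each item. The slot of $i$ has value $\lambda(\mathbf 1\{i\text{ wins}\}-c_j)$. Let
$$
x_i=(\text{total value of the slots of }i)+\frac{\lambda d_2}{n-1}\Big(\frac12-c_i\Big).
$$
For $F\subseteq[n]$ and $i\in F$, let $O_i^F$ be the total value of those slots of $i$ whose user has at least two slots belonging to items of $F$. We replace this part of $x_i$ by its expectation under the pilot estimate:
$$
x_i^F=x_i-O_i^F+\mathbb E_{\tilde\theta}\,O_i^F .
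$$
Each user contributes at most one slot to the vector $(x_i^F)_{i\in F}$.

#### 2.1.2 Scoring a Candidate Set

Let $a,b$ be thresholds with $a-b\ge6\gamma$. A candidate $S$ is plausible if its members lie above $a$ and the other items lie below $b$. Define the violation $\phi_i(S,x)=a-x$ for $i\in S$, and $\phi_i(S,x)=x-b$ for $i\notin S$. Put
$$
T(S,F)=\sum_{i\in F}\phi_i(S,x_i^F),\qquad V(S)=\sum_{i=1}^n\phi_i(S,x_i)_+,\qquad
s(S)=\max\Big\{\max_{|F|\le k_0}T(S,F),\ \frac{V(S)}{2L}\Big\}.
$$
On an atypical dataset, many candidates may have small $s(S)$. We penalize such datasets. Call $w\in\mathbb R_+^n$ *admissible* if
$$
\sum_{i\in F}|x_i-x_i^F|\le\sum_{i\in F}(\gamma+w_i)\qquad\text{whenever }|F|\le k_0.\tag{2}
$$
Let $G$ be the minimum of $\sum_iw_i$ over admissible $w$. With $r_i=\max\{a-x_i,\,x_i-b\}\ge3\gamma$, define
$$
\Gamma=G+\gamma\sum_{i=1}^ne^{-\nu(r_i-2\gamma)},\qquad \mathcal R(S)=s(S)+\frac{\eta\,\Gamma}{L}.
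$$

**Algorithm 1 (Private top-$K$ selection).**

1. Compute $\tilde\theta$, $\lambda$ and the offsets from the pilot sample.
2. Let $x_i^\circ=x_i^{\{i\}}$. Set $a=x^\circ_{(K)}-3\gamma+Z_1$ and $b=x^\circ_{(K+1)}+3\gamma+Z_2$, where $Z_1,Z_2$ are independent Laplace variables of scale $1/\eta$.
3. If $a-b<6\gamma$, return $\bot$.
4. Return each $K$-set $S$ with probability $p_S=\psi(\eta\gamma/3-\mathcal R(S))$. Return $\bot$ with the remaining probability.

All proofs are in the appendix.

**Theorem 1** (Privacy). *Suppose Assumption 1 holds and $n\ge n_0(\eta)$. On every dataset, the probabilities in step 4 sum to at most one. The adjusted version is $\varepsilon$-DP for outcome adjacency and $2\varepsilon$-DP for record adjacency. The plain version is $\varepsilon$-DP for record adjacency.*

## 3 Statistical Theory

We now assume that the data follow the Bradley–Terry model.

**Assumption 2.** $\operatorname{osc}(\theta)\le\kappa$ for a fixed $\kappa>0$.

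**Assumption 3.** $\xi:=\sqrt{\ell/d}+L\ell/(\varepsilon d)\to0$.

Assumption 2 is standard [5, 7] and gives $I\asymp d$. Assumption 3 makes the pilot estimate consistent. Together they imply $d/\ell\to\infty$ and $\Delta^*_\varepsilon(I)\to0$. The mechanism is not told $\kappa$, $I$ or the gap.

**Theorem 2** (Exact recovery). *Suppose Assumptions 1–3 hold and*
$$
\theta_{(K)}-\theta_{(K+1)}\ge\Big(1+100\eta+\frac{100\log L}{\eta\log n}\Big)\,\Delta^*_\varepsilon(I(\theta)).
$$
*Then the adjusted version returns $S^*$ with high probability. So does the plain version if $\varepsilon=o(\varepsilon_c)$.*

**Comparison with previous work:** Calibrating Laplace noise to all $L$ comparisons of a user, as in [5], gives recovery at gaps of order $\xi$. Take $\eta=1/100$ in Theorem 2, and halve $\varepsilon$ for record adjacency. Since $L\le\sqrt n$, a gap of order $\sqrt{\ell/d}+\ell/(\varepsilon d)$ suffices under either adjacency. This improves the privacy term by a factor of $L$, which can be as large as $\sqrt{n/(2K\ell)}$.

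The next theorem gives the matching constant, even for approximate DP with small $\delta$.

**Theorem 3** (Impossibility). *Suppose Assumptions 2–3 hold, and fix $\rho\in(0,1/4]$. Suppose that*

- *$\theta_{(K)}-\theta_{(K+1)}=(1-\rho+o(1))\,\Delta^*_\varepsilon(I(\theta))$, and*
- *at least $K/\ell$ items have score $\theta_{(K)}$, and at least $n/\ell$ have score $\theta_{(K+1)}$.*

*Relabel the items uniformly at random. Every mechanism that is $(\varepsilon,\delta)$-DP for outcome adjacency, with $\delta\le\varepsilon/n$, returns $S^*$ with probability $o(1)$.*

To state the minimax consequence, let $\Theta(\Delta)$ be the set of $\theta$ with $\operatorname{osc}(\theta)\le\kappa$ and gap at least $\Delta$. Let
$$
I_{\min}=\frac dn\min_{\kappa_1,\kappa_2\ge0,\ \kappa_1+\kappa_2\le\kappa}\big\{K\psi'(\kappa_1)+(n-K)\psi'(\kappa_2)\big\}.
$$

**Corollary 1** (Sharp threshold). *Suppose Assumptions 1 and 3 hold and $L=n^{o(1)}$. Fix $\rho>0$, and evaluate $\Delta^*=\Delta^*_\varepsilon$ and $\varepsilon_c$ at $I_{\min}$.*

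1. *If $\Delta\le(1-\rho)\Delta^*$, then under either adjacency the worst-case success probability over $\Theta(\Delta)$ of every $\varepsilon$-DP mechanism tends to zero.*
2. *If $\Delta\ge(1+\rho)\Delta^*$, some mechanism that is $\varepsilon$-DP for outcome adjacency has worst-case success probability tending to one.*
3. *Part 2 also holds for record adjacency if $\varepsilon=o(\varepsilon_c)$ or $\varepsilon\ge2\varepsilon_c$. For arbitrary $\varepsilon$, it holds for record adjacency when $\Delta\ge(2+\rho)\Delta^*$.*

**Comparison with previous work:** For $\varepsilon\ge\varepsilon_c$, the constant in $\Delta^*$ is the non-private constant of [7]. For $\varepsilon=o(\varepsilon_c)$, we have $\Delta^*=(1+o(1))\log n/(\varepsilon I_{\min})$. This supplies the constant for the rate found in [5].

## 4 Optimization Algorithms

We count operations in real arithmetic. If $2KL^2\ell\le n$, the proofs remain valid with $k_0$ replaced by $2K$. Enumeration and one linear program then implement Algorithm 1 in time $n^{O(K)}\operatorname{poly}(m,L)$. The expectations $\mathbb E_{\tilde\theta}O_i^F$ are explicit because a user's comparisons are independent.

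For $L=1$ we can handle every $K$. Let $R_{ij}$ be the total value of the slots of $i$ in comparisons against $j$, minus its expectation under $\tilde\theta$. Set $R_{ii}=0$. Then $x_i-x_i^F=\sum_{j\in F}R_{ij}$. We make two changes to the score.

First, let $\sigma_i=-1$ for $i\in S$ and $\sigma_i=1$ otherwise. Replace $\max_FT(S,F)$ by the maximum of
$$
T(S,W)=\sum_iW_{ii}\,\phi_i(S,x_i)-\sum_{i,j}\sigma_iR_{ij}W_{ij}\tag{3}
$$
over symmetric $W\succeq0$ that satisfy, for all $i,j$,
$$
0\le W_{ij}\le W_{ii},\qquad W_{ii}+W_{jj}-W_{ij}\le1,\qquad\sum_{j}W_{ij}\le k_0W_{ii}.
$$
Second, in the definition of $G$, replace (2) by the existence of a matrix $E$ such that
$$
|E_{ij}|\le\frac{\gamma}{2k_0},\qquad
\begin{pmatrix}Y&R-E\\(R-E)^\top&Y\end{pmatrix}\succeq0,\qquad Y=\operatorname{diag}(\gamma/2+w_i).\tag{4}
$$

**Theorem 4** (Polynomial time). *For $L=1$, the modified mechanism satisfies Theorems 1 and 2. It can be sampled in time $\operatorname{poly}(n,m,\log(2+1/\varepsilon))$ by solving at most three semidefinite programs.*

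## 5 Conclusion

We found the sharp threshold for exact top-$K$ recovery when each user's answers are protected, and showed that it does not grow with $L$ over a wide range. Three questions remain. For record adjacency with $\varepsilon\asymp\varepsilon_c$, our bounds can differ by a factor of up to two. For $L>1$ and growing $K$, we do not have a polynomial-time implementation. Finally, we do not know the constant for polynomial $L$, or the threshold outside Assumption 1.

## A Proofs of Main Results

### A.1 Proof of Theorem 1

Fix the pilot output and any $a,b$ with $a-b\ge6\gamma$. We treat together the adjusted version under outcome adjacency and the plain version under record adjacency. For the adjusted version under record adjacency, slot values lie in $[-\lambda,\lambda]$, and every sensitivity and privacy bound below doubles.

**Lemma A.1.** *Between adjacent datasets, each $x_i^\circ$ changes by at most $\lambda$, and each $\mathcal R(S)$ changes by at most $(1+4\eta)\lambda$.*

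*Proof.* A user contributes at most one signed slot value to $T(S,F)$, and at most one to $x_i^\circ$. Changing an answer moves a slot value by $\lambda$. In the plain version, every slot value has magnitude $\lambda/2$. In both cases $T(S,F)$ and $x_i^\circ$ change by at most $\lambda$.

A user has $2L$ slots. So there are $\chi_i\ge0$ with $\sum_i\chi_i\le2L\lambda$ such that $x_i$ and every $O_i^F$ change by at most $\chi_i$. It follows that $V(S)/(2L)$, and hence $s(S)$, changes by at most $\lambda$.

If $w$ is admissible for one dataset, then $w+\chi$ is admissible for the other. Thus $G$ changes by at most $2L\lambda$. Since $r_i\ge3\gamma$, the term $\gamma e^{-\nu(r_i-2\gamma)}$ is Lipschitz in $x_i$ with constant $\nu\gamma e^{-\nu\gamma}\le1$. Therefore $\Gamma$ changes by at most $4L\lambda$. ∎

For the next lemma, fix an admissible $w$ with $\sum_iw_i=G$, and let
$$\hat S=\{i:x_i\ge(a+b)/2\},\qquad B=\{i:w_i>\gamma\}.$$
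Then $|B|\le G/\gamma$. If $i\in S\triangle\hat S$, then $\phi_i(S,x_i)=r_i$. So (2) gives
$$
s(S)\ge\sum_{i\in F}(r_i-2\gamma)\qquad\text{for all }F\subseteq(S\triangle\hat S)\setminus B\text{ with }|F|\le k_0.\tag{5}
$$

**Lemma A.2.** *Let $S_0$ minimize $s$ among $K$-sets. For $n\ge n_0(\eta)$ and every dataset, the sum over the other $K$-sets satisfies*
$$\sum_{S\ne S_0}e^{-\mathcal R(S)}\le2e^{-\eta\gamma}.$$

*Proof.* Write $F=S\triangle S_0$ and $J=S_0\triangle\hat S$. First suppose $|F|\le k_0$. We have three lower bounds on $s(S)$.

- Since $T(S,F)+T(S_0,F)=|F|(a-b)$ and $s(S)\ge s(S_0)$, we have $s(S)\ge3\gamma|F|$.
- Since $V(S_0)\ge3\gamma|J|$, we have $s(S)\ge s(S_0)\ge\gamma|J|/L$.
- Inequality (5) applies to $F\setminus(B\cup J)$.

Average these bounds with weights $\eta,\eta,\nu$. Put $q_i=1$ on $B\cup J$ and $q_i=e^{-\nu(r_i-2\gamma)}$ elsewhere. As $F$ is nonempty,
$$
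e^{-s(S)}\le e^{-\eta\gamma}\,e^{-\eta\gamma|J|/L}\prod_{i\in F}\big(e^{-2\eta\gamma}q_i\big).
$$
The sum of these products over all $F$ is at most $\exp(e^{-2\eta\gamma}\sum_iq_i)$. We have $\sum_iq_i\le|J|+\Gamma/\gamma$. Also $\eta\gamma\ge\max\{1,\log L\}$, so $e^{-2\eta\gamma}\le\eta\gamma/L$. Hence the sum of $e^{-s(S)}$ over these sets is at most $e^{-\eta\gamma}e^{\eta\Gamma/L}$. Their contribution to the lemma is at most $e^{-\eta\gamma}$.

Now suppose $|F|>k_0$. Since $|F|\le2K$, Assumption 1 forces $L\le\sqrt\ell$. From $V(S)+V(S_0)\ge6\gamma|F|$ we get $s(S)\ge\gamma|F|/L\ge\eta\sqrt\ell\,|F|$. As $k_0\ge n/(2\ell^2)$, for large $n$ these sets contribute at most
$$
\sum_{k>k_0}\big(2e\ell^2e^{-\eta\sqrt\ell}\big)^k\le2^{-k_0}\le e^{-\eta\gamma}.\qquad∎
$$

**Proof of Theorem 1.** Since $\mathcal R\ge0$, we have $1-p_{S_0}\ge e^{-\eta\gamma/3}/2$. Lemma A.2 and $\psi(x)\le e^x$ give, for large $n$,
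$$
\sum_{S\ne S_0}p_S\le2e^{-2\eta\gamma/3}\le\frac\eta4(1-p_{S_0}).
$$
Thus $p_\bot=1-\sum_Sp_S\ge(1-\eta/4)(1-p_{S_0})>0$. It also follows that
$$\sum_S\min\{p_S,1-p_S\}\le(1+\eta/4)(1-p_{S_0})\le(1+\eta)p_\bot.$$

Let $\lambda_1=(1+5\eta)\lambda$, and let primes denote an adjacent dataset. Both $\log\psi$ and $\log(1-\psi)$ are 1-Lipschitz. By Lemma A.1,
$$p_S'\le e^{\lambda_1}p_S,\qquad|p_S'-p_S|\le(e^{\lambda_1}-1)\min\{p_S,1-p_S\}.$$
Summing the second inequality and using Bernoulli's inequality,
$$
p'_\bot\le\big(1+(1+\eta)(e^{\lambda_1}-1)\big)p_\bot\le e^{(1+\eta)\lambda_1}p_\bot .
$$
So step 4 is $(1+\eta)\lambda_1$-DP.

If every coordinate of a vector changes by at most $\lambda$, so does every order statistic [14, Lemma A.2]. Step 2 is therefore $2\eta\lambda$-DP. By composition, the privacy loss of a user outside the pilot is at most $(1+9\eta)\lambda\le\varepsilon$. A pilot user affects the output only through $\hat\mu$. This is $\varepsilon$-DP because the win counts have $\ell_1$-sensitivity $2L$. ∎

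### A.2 Proof of Theorem 2

**Lemma A.3.** *With high probability, $\operatorname{osc}(\tilde\theta-\theta)=O(\xi)$.*

*Proof.* Chernoff and Laplace tail bounds give $\|\hat\mu-\mu(\theta)\|_\infty=O(\xi)$ with high probability. Let $e$ be the current iterate minus $\theta$, and suppose $\operatorname{osc}(e)\le\kappa+1$. By the mean value theorem, the next error is $Pe+\hat\mu-\mu(\theta)$, where $P$ is a stochastic matrix. Its off-diagonal entries lie in $[\psi'(2\kappa+1),1/4]/(n-1)$, and its diagonal entries are at least $3/4$.

All entries of $P$ are thus at least $\psi'(2\kappa+1)/n$, so $\operatorname{osc}(Pe)\le(1-\psi'(2\kappa+1))\operatorname{osc}(e)$. Initially $\operatorname{osc}(e)\le\kappa$, so the bound $\kappa+1$ is maintained. After $\lceil\log^2d\rceil$ steps, the error is $O(\xi)+o(d^{-1/2})=O(\xi)$. ∎

Condition on such a pilot output. Write $\Delta^*=\Delta^*_\varepsilon(I)$, $\lambda^*=\min\{\varepsilon,\varepsilon_c\}$ and $v=(\lambda^*)^2I\le2\ell$. Since $I(\tilde\theta)=(1+o(1))I$,
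$$
(1-10\eta)\lambda^*\le\lambda\le(1+o(1))\lambda^*,\qquad\lambda=O(\Delta^*),\qquad\lambda^2d=O(\ell),\qquad\lambda d\xi=O(L\ell).\tag{6}
$$

**Lemma A.4.** *With high probability, $w=0$ is admissible.*

*Proof.* Fix $F$ of size $k\in[1,k_0]$ and signs $(\sigma_i)_{i\in F}$. Let $p=2Lk/n\le2/(L\ell)$, and note that $mp=dk$.

Let $N$ be the number of slots of one user that belong to $F$. Any $j$ given slots all belong to $F$ with probability at most $(k/n)^j$. Hence $\mathbb P(N\ge j)\le p^j/j!$, and
$$\mathbb E[N^2e^N\mathbf 1\{N\ge2\}]=O(p^2).$$
The user's contribution $h$ to $\sum_{i\in F}\sigma_iO_i^F$ satisfies $|h|\le\lambda N\mathbf 1\{N\ge2\}$. Take $\alpha=4/\eta$, so that $\alpha\lambda\le1$ for large $n$. Then
$$
\log\mathbb Ee^{\alpha(h-\mathbb Eh)}\le\mathbb E[e^{\alpha h}-1-\alpha h]=O(\lambda^2p^2).
$$
Summed over users, this is $O(\lambda^2dkp)=O(k)$. So $\sum_i\sigma_iO_i^F$ exceeds its mean by $\gamma k/2$ with probability at most $e^{-2\ell k+O(k)}$. There are at most $(2n)^k$ choices of $(F,\sigma)$, and the union bound over all $k$ is $o(1)$.

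Win probabilities under $\theta$ and $\tilde\theta$ differ by $O(\xi)$. By (6), the two means of $\sum_i\sigma_iO_i^F$ therefore differ by $O(m\lambda\xi p^2)=O(k)\le\gamma k/2$. ∎

Let $x_+=\min_{i\in S^*}x_i$ and $x_-=\max_{j\notin S^*}x_j$.

**Lemma A.5.** *With high probability, both $\sum_{j\notin S^*}e^{-\nu(x_+-x_j)}$ and $\sum_{i\in S^*}e^{-\nu(x_i-x_-)}$ are at most $e^{-22\gamma}$.*

*Proof.* **Means.** We have $\mathbb Ex_i=M(\theta_i)$ for the increasing function
$$M(u)=\frac{\lambda d_2}{n-1}\sum_{j=1}^n\big(\psi(u-\theta_j)-c_j\big).$$
Let $t=\theta_{(K)}$, $\Delta_0=(1+100\gamma/\ell)\Delta^*=O(\Delta^*)$, $M_+=M(t)$ and $M_-=M(t-\Delta_0)$. By (1),
$$
g:=\lambda^*I\Delta^*=\sqrt{2v\log K}+\ell+v/2\in[\ell,4\ell].
$$
Within $o(1)$ of $t$, the slope of $M$ is $(1-\eta+o(1))\lambda I$. Using (6) and $\gamma\ge\eta\ell$,
$$
\nu(M_+-M_-)\ge(1-15\eta)(1+100\gamma/\ell)\,g\ge g+25\gamma.\tag{7}
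$$

**Fluctuations.** Put $z_i=\nu(M_+-x_i)$ for $i\in S^*$ and $z_i=\nu(x_i-M_-)$ otherwise. All $z_i$ have nonpositive mean. With $v'=v+\eta^2\ell$, we claim that
$$
\mathbb Ee^{\alpha z_i}\le e^{\alpha^2v'/2}\qquad\text{for }0\le\alpha\le2/\eta.\tag{8}
$$
Summing over independent comparisons gives
$$
\log\mathbb Ee^{\alpha(z_i-\mathbb Ez_i)}\le(1+o(1))\frac{\alpha^2\lambda^2d}{2(n-1)}\sum_{j\ne i}\Big[\psi'(\theta_i-\theta_j)+\big(\psi(\theta_i-\theta_j)-c_j\big)^2\Big].
$$
Suppose $|\theta_i-t|\le\sqrt{\Delta^*}$. In the adjusted version, the right side is at most $(1+o(1))\alpha^2v/2$. In the plain version with $\varepsilon=o(\varepsilon_c)$, it is $O(\alpha^2\lambda^2d)=o(\alpha^2\ell)$. Either way (8) holds.

Suppose instead $|\theta_i-t|>\sqrt{\Delta^*}$. Then $\alpha\mathbb Ez_i\le-\Omega(\alpha\lambda d\sqrt{\Delta^*})$. This dominates the right side, which is $O(\alpha^2\lambda^2d)=O(\alpha\lambda d\Delta^*)$. So (8) holds again.

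**Sums and maxima.** Take a group of at most $N\le n$ indices, and let $k=\log N+\eta^2\ell$. For a given $\alpha\le2/\eta$, Markov's inequality gives $\sum e^{\alpha z_i}\le e^{k+\alpha^2v'/2}$ with probability at least $1-n^{-\eta^2}$. Apply this with $\alpha=\sqrt{2k/v'}\le2/\eta$, and with $\alpha=1$ if that value exceeds one. For $\alpha\le1$ we have $\sum e^{z_i}\le(\sum e^{\alpha z_i})^{1/\alpha}$. We obtain
$$
\max z_i\le\sqrt{2v'k},\qquad\log\sum e^{z_i}\le\sqrt{2v'k}+\big(\sqrt k-\sqrt{v'/2}\big)_+^2 .
$$
Use these bounds for $S^*$ with $k_1=\log K+\eta^2\ell$, and for its complement with $k_2=\ell+\eta^2\ell\ge k_1$. The logarithm of either sum in the lemma is then at most $-\nu(M_+-M_-)$ plus
$$
\sqrt{2v'k_1}+\sqrt{2v'k_2}+\big(\sqrt{k_2}-\sqrt{v'/2}\big)_+^2\le\sqrt{2v'k_1}+k_2+v'/2\le g+3\eta\ell .
$$
Now apply (7). ∎

**Proof of Theorem 2.** With high probability, the events of Lemmas A.4 and A.5 hold and $|Z_1|,|Z_2|\le\gamma$. Then $x_+-x_-\ge22\gamma$ and $\|x^\circ-x\|_\infty\le\gamma$. Hence
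$$
a\in[x_+-5\gamma,\;x_+-\gamma],\qquad b\in[x_-+\gamma,\;x_-+5\gamma],
$$
and step 3 does not return $\bot$.

Every $\phi_i(S^*,x_i)$ is at most $-\gamma$. So $V(S^*)=0$, and (2) with $w=0$ gives $T(S^*,F)\le0$. Thus $s(S^*)=0$. Moreover $G=0$, and Lemma A.5 gives $\Gamma\le2\gamma e^{7\gamma}e^{-22\gamma}=o(1)$. Therefore $p_{S^*}=\psi(\eta\gamma/3-o(1))\to1$. ∎

### A.3 Proof of Theorem 3

Write $t=\theta_{(K)}$, $\Delta=t-\theta_{(K+1)}$ and $\Delta^*=\Delta^*_\varepsilon(I)$. Form a *pool* of $K'=\lceil K/\ell\rceil$ items of score $t$ and $\lceil n/\ell\rceil$ items of score $t-\Delta$. Condition on the labels of all other items. The set $U$ of pool items with score $t$ is then a uniform $K'$-subset of the pool. Let $\mathcal E_U$ be the event that the output is the top set corresponding to $U$. These events are disjoint.

Condition also on the compared pairs. By Chernoff bounds and $d/\ell\to\infty$, with high probability every pool item $j$ has the following properties.

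- It has at most $2d$ comparisons, of which $o(d)$ are against pool items.
- Its number of wins $X_j$ has variance $(1+o(1))I$ whenever all pool scores are within $O(\Delta^*)$ of $t$.

The outcomes form an exponential family in $\theta_j$ with statistic $X_j$. So shifting $\theta_j$ by $h=O(\Delta^*)$ moves $\mathbb EX_j$ by $(1+o(1))hI$. The log-likelihood ratio of the shifted law to the original is
$$
h(X_j-\mathbb EX_j)-(1+o(1))h^2I/2,\tag{9}
$$
where the expectation is under the original law.

For a subset $A$ of the pool, let $P_A$ be the law under which $A$ has score $t$ and the other pool items have score $t-\Delta$. For a pool item $j\notin A$, let $Q_{A,j}$ be $P_A$ with the score of $j$ raised by $u$. Put
$$u^*=\Delta^*-\sqrt{2\log K/I},$$
so that $\varepsilon_c\le u^*\le\Delta^*\le2u^*$.

**Step 1: an item raised by less than $u^*$ cannot be located.** We show that there is $c'=c'(\rho,\kappa)>0$ such that, for $0\le u\le(1-\rho/2)u^*$ and $|A|=K'-1$,
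$$
\operatorname*{avg}_{j\notin A}\,Q_{A,j}(\mathcal E_{A\cup\{j\}})\le n^{-c'}.\tag{10}
$$
Let $H(u)=I\max_{0\le y\le\varepsilon}(yu-y^2/2)$. This function is convex, $H(0)=0$, and $H(u^*)=\ell$ by (1). With $y=\min\{\varepsilon,u\}$, it follows that
$$
H(u)=\varepsilon I(u-y)+y^2I/2\le(1-\rho/2)\ell .
$$
Draw $D\sim Q_{A,j}$. Draw $D'$ from the law in which $j$ is raised only by $y$, coupling each outcome monotonically. Let $Z$ be the number of outcomes that differ.

If $y=u$, then $Z=0$. Otherwise $\varepsilon<u=o(1)$, and $Z$ is a sum of independent indicators with mean $(1+o(1))I(u-y)=O(\ell/\varepsilon)$. By Bernstein's inequality,
$$\varepsilon Z\le\varepsilon I(u-y)+\rho\ell/10$$
except with probability $n^{-\omega(1)}$.

By (9), the log-likelihood ratio of the law of $D'$ to $P_A$, evaluated at $D'$, has mean $(1+o(1))y^2I/2$. Since $y^2d=O(\ell)$, Hoeffding's inequality bounds it by $y^2I/2+\rho\ell/10$, except with probability $n^{-\Omega(1)}$.

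The datasets differ in the answers of at most $Z$ users. For fixed $D,D'$, group privacy gives
$$\mathbb P(\mathcal M(D)\in\mathcal E)\le e^{\varepsilon Z}\big(\mathbb P(\mathcal M(D')\in\mathcal E)+\delta/\varepsilon\big).$$
Integrate this over the event that both bounds above hold, and change measure to $P_A$. This yields
$$
Q_{A,j}(\mathcal E)\le n^{-\Omega(1)}+e^{H(u)+\rho\ell/5}\big(P_A(\mathcal E)+1/n\big).
$$
The exponential factor is at most $n^{1-3\rho/10}$. By disjointness, the average of $P_A(\mathcal E_{A\cup\{j\}})$ over $j$ is at most $\ell/n$. This proves (10).

**Step 2: some top item looks like such an item.** Fix $\beta=\min\{c'/4,\rho^2/100\}$ and set
$$
h=\sqrt{2(\log K'-\beta\ell)_+/I},\qquad u=\Delta-h.
$$
Then $0\le\sqrt{2\log K/I}-h\le(\sqrt\beta+o(1))\varepsilon_c$. Consequently $0\le u\le(1-\rho/2)u^*$ for large $n$. For $j\in U$, the law $Q_{U\setminus\{j\},j}$ is $P_U$ with $\theta_j$ lowered by $h$. We claim that, with high probability under $P_U$, some $j\in U$ satisfies
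$$
\frac{dQ_{U\setminus\{j\},j}}{dP_U}\ge K'n^{-2\beta}.\tag{11}
$$
If $h=0$, then $K'\le n^\beta$ and the claim is immediate. Suppose $h>0$.

We use Cramér's moderate deviation theorem [12, Ch. VIII] in the following form. If $X$ is a sum of independent Bernoulli variables with variance $\varsigma^2\to\infty$, and $0\le z=o(\varsigma)$, then
$$\mathbb P(X-\mathbb EX\le-z\varsigma)\ge\exp\big(-(1+o(1))z^2/2-O(\log(2+z))\big).$$
The numbers of wins against items outside the pool are independent across $j\in U$, and each has variance $(1+o(1))I$. Each therefore falls at least $hI$ below its mean with probability at least $e^{-h^2I/2-o(\ell)}=n^{\beta-o(1)}/K'$. With high probability, this happens for some $j$.

By Hoeffding's inequality, with high probability the wins against pool items deviate from their means by $o(\sqrt{d\ell})$ for all $j$. Since $h=O(\sqrt{\ell/d})$, formula (9) shows that the log-likelihood ratio for this $j$ is at least $h^2I/2-o(\ell)$. This proves (11).

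By (11),
$$
P_U(\mathcal E_U)\le o(1)+n^{2\beta}\operatorname*{avg}_{j\in U}\,Q_{U\setminus\{j\},j}(\mathcal E_U).
$$
For uniform $U$ and uniform $j\in U$, the pair $(U\setminus\{j\},j)$ is uniform among the pairs $(A,j)$ of Step 1. By (10), the success probability is at most $o(1)+n^{2\beta-c'}=o(1)$. ∎

### A.4 Proof of Corollary 1

The first expression in (1) shows three facts:

- $\Delta^*_\varepsilon(I)$ decreases in $I$;
- $\Delta^*_\varepsilon((1+o(1))I)=(1+o(1))\Delta^*_\varepsilon(I)$;
- $\Delta^*_{\varepsilon/2}\le2\Delta^*_\varepsilon$, and $\Delta^*_{\varepsilon/2}=\Delta^*_\varepsilon$ when $\varepsilon\ge2\varepsilon_c$.

Every $\theta\in\Theta(\Delta)$ has $I_{\min}\le I(\theta)\le d/4$. For the first inequality, take $\kappa_1=\theta_{(1)}-\theta_{(K)}$ and $\kappa_2=\theta_{(K)}-\theta_{(n)}$. Part 2 follows from Theorems 1 and 2 with $\eta$ small enough, since $\log L=o(\ell)$. For part 3, use the plain version if $\varepsilon=o(\varepsilon_c)$, and otherwise use the adjusted version with budget $\varepsilon/2$.

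For part 1, we may assume $\rho\le1/4$. Let $\Delta'=(1-\rho)\Delta^*$, and let $\kappa_1,\kappa_2$ attain $I_{\min}$. Give $\lceil K/\ell\rceil$ top items score $0$ and the other top items score $\min\{\kappa_1,\kappa-\Delta'\}$. Give $\lceil n/\ell\rceil$ of the remaining items score $-\Delta'$ and the rest score $-\max\{\kappa_2,\Delta'\}$. This $\theta$ and all its permutations lie in $\Theta(\Delta)$, and $I(\theta)=(1+o(1))I_{\min}$. Theorem 3 applies. ∎

### A.5 Proof of Theorem 4

**Privacy.** In (3), a comparison of $i$ with $j$ contributes its two signed slot values with weights $W_{ii}-W_{ij}$ and $W_{jj}-W_{ij}$. These weights are nonnegative and sum to at most one. So (3) obeys the same sensitivity bound as $T(S,F)$.

If $R_{ij}$ and $R_{ji}$ each change by at most $\chi$, raising $w_i$ and $w_j$ by $\chi$ preserves (4), by diagonal dominance. Thus Lemma A.1 still holds.

For $|F|\le k_0$, the matrix $W=\mathbf 1_F\mathbf 1_F^\top$ is feasible and has value $T(S,F)$. Also, for any sign vector $\sigma$ supported on $F$, condition (4) gives
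$$|\sigma^\top R\mathbf 1_F|\le\sum_{i\in F}(\gamma/2+w_i)+\frac{\gamma|F|^2}{2k_0},$$
which implies (2). Hence (5) and Lemma A.2 still hold.

We solve the programs deterministically to additive accuracy $\eta\lambda/2$. We round the value of (3) upward and take $G=\sum_iw_i$ for a feasible $w$. This preserves every lower bound on the score and adds at most $\eta\lambda$ to its sensitivity. The choice $\lambda_1=(1+5\eta)\lambda$ in the proof of Theorem 1 covers this.

**Recovery.** We use the following bound of Bandeira and van Handel [3]. If an $n\times n$ matrix has independent $N(0,b_{ij}^2)$ entries, its expected operator norm is at most an absolute constant times
$$
\max_i\Big(\sum_jb_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_ib_{ij}^2\Big)^{1/2}+\sqrt\ell\,\max_{i,j}|b_{ij}|.
$$
Let $R^{(u)}$ be the matrix of slot values of user $u$. Symmetrization gives $\mathbb E\|R-\mathbb ER\|\le\sqrt{2\pi}\,\mathbb E\|\sum_ug_uR^{(u)}\|$, where the $g_u$ are independent standard normals.

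Given the data, each triangular half of this sum has independent Gaussian entries with $b_{ij}^2\le\lambda^2N_{ij}$, where $N_{ij}$ counts the comparisons of $i$ with $j$. Binomial tail bounds give $\mathbb E\max_i\sum_jN_{ij}=O(d)$ and $\mathbb E\max_{i,j}N_{ij}=O(d/n+\ell)=o(d)$. By (6),
$$
\mathbb E\|R-\mathbb ER\|=O(\lambda\sqrt d)+o(\lambda\sqrt{d\ell})=o(\ell).
$$
So $\|R-\mathbb ER\|\le\gamma/2$ with high probability. The entries of $\mathbb ER$ have magnitude $O(\lambda\xi d/n)=O(\ell/n)\le\gamma/(2k_0)$.

Therefore $w=0$ and $E=\mathbb ER$ satisfy (4). For every feasible $W$,
$$
T(S^*,W)\le\sum_iW_{ii}\big(\phi_i(S^*,x_i)+\gamma\big),
$$
which is nonpositive on the event in the proof of Theorem 2. The rest of that proof is unchanged.

**Sampling.** Let $q_i=1$ on $B$ and $q_i=e^{-\nu(r_i-2\gamma)}$ elsewhere. Let $\pi_1$ be the law of a random set that contains each $i$ independently with odds $q_i$. Let $\pi_2$ be the analogous law with all odds $e^{-\gamma/2}$. Set $\pi=(\pi_1+\pi_2)/2$.

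Take a $K$-set $S\ne\hat S$ and let $F=S\triangle\hat S$. Then $s(S)\ge V(S)/2\ge\gamma|F|$.

If $|F|\le k_0$, average this bound with (5), using weights $2\eta$ and $\nu$. This gives $e^{-s(S)}\le e^{-\eta\gamma}\prod_{i\in F}q_i$. Since $\prod_i(1+q_i)\le e^{\Gamma/\gamma}\le e^{\eta\Gamma}$, we obtain $e^{-\mathcal R(S)}\le e^{-\eta\gamma}\pi_1(F)$.

If $|F|>k_0$, then
$$e^{-\mathcal R(S)}\le e^{-\gamma k_0/2}(1+e^{-\gamma/2})^n\,\pi_2(F)\le e^{-\eta\gamma}\pi_2(F),$$
because $\gamma k_0=\Omega(n)$ and $ne^{-\gamma/2}=o(n)$. In both cases,
$$
p_S\le2e^{-2\eta\gamma/3}\,\pi(S\triangle\hat S).\tag{12}
$$

Set $p_S=0$ when $|S|\ne K$. The sampler has two stages.

1. Return $\hat S$ with probability $p_{\hat S}$.
2. Otherwise draw $F\sim\pi$ and set $S=\hat S\triangle F$. If $F\ne\emptyset$, return $S$ with probability $p_S/\big((1-p_{\hat S})\pi(F)\big)$. In all remaining cases return $\bot$.

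Since $1-p_{\hat S}\ge e^{-\eta\gamma/3}/2$, inequality (12) bounds the acceptance probability by $4e^{-\eta\gamma/3}\le1$. Each $K$-set $S$ is thus returned with probability exactly $p_S$. The sampler solves one program for $G$, one for $s(\hat S)$ and one for $s(S)$. ∎
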